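# Short Proofs for Decentralized Partially Observable Mean Field Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized partially observable mean field control (Dec-POMFC) reduces a cooperative problem with many agents to a single Markov decision process (MDP). Cui, Hauck, Fabian and Koeppl justify this reduction by a dynamic programming principle, accompanied by limit theorems for mean fields and policy gradients. Their proof of the principle rests on a long closedness argument that requires finite actions and observations in a Hilbert space. We give a short proof without either restriction, by optimizing over one fixed compact set of decision rules. The same compactness gives propagation of chaos uniformly over policies. Convergence of policy gradients then follows from a change of measure and Fatou's lemma, with no estimate on value functions. All three theorems are obtained at full strength, and the model needs to be only continuous rather than Lipschitz.

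## 1 Introduction

Mean field control (MFC) describes a large cooperative population by the distribution of its states, the mean field (MF). Cui et al. (2024a), hereafter CHFK, extend it to agents that act only on private, noisy observations. Their central result is a dynamic programming principle (DPP) with an optimal stationary deterministic policy (their Theorem 2). Propagation of chaos (Theorem 1) transfers optimality to finite populations, and a gradient approximation (Theorem 3) justifies training on them. We reprove all three, keep their numbering, and use none of their lemmas.

**Dynamic programming & partial observability.** In fully observable MFC, an MDP action is a joint state-action law with a prescribed marginal. This constraint is plainly closed (Bäuerle, 2023; Cui et al., 2024b; see Braun et al., 2026, for heterogeneous teams). Under partial observability, the joint law must also come from an admissible rule that reads only the observation. Proving this constraint closed is the main work in CHFK.

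Team theory instead often treats the rule itself as the action (Nayyar et al., 2013; Arabneydi & Aghdam, 2020), and we follow it. For unrestricted rules we borrow the Young measure topology, as used for teams by Saldi (2020) and Yüksel (2020). Bayraktar & Kara (2026) give a finite-horizon recursion for a different model, in which all agents observe one common hidden state.

**Finite-agent approximation.** Induction over time with a one-step law of large numbers is the usual route to discrete-time MF limits (Gast & Gaujal, 2009; Saldi et al., 2018; CHFK). Motte & Pham (2023) obtain rates under Lipschitz assumptions. Convergence of finite-agent policy gradients (PGs) is due to CHFK, with a major-minor version in Cui et al. (2024b). Our proof uses the likelihood ratio representation of PGs (Williams, 1992), a change of measure in the spirit of Witsenhausen (1988), and the Fatou argument familiar from the lemma of Scheffé (1947).

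**Our contribution.** These tools are classical, and our contribution is to show how little of them is needed. (i) The Arzelà–Ascoli theorem, applied to rules, replaces the closedness argument and removes two hypotheses of the DPP. (ii) A convergent subsequence of policies replaces all estimates that are uniform over policies. (iii) Freezing the upper-level actions makes PG convergence a corollary of propagation of chaos.

## 2 Decentralized Partially Observable MFC

We state the finite system, its limit, and the associated MDP in turn. Proofs are given in Appendices A–E. The proof of the DPP consists of Appendices A and C alone.

### 2.1 The finite-agent system

Let $\mathcal X,\mathcal Y,\mathcal U$ be nonempty compact metric spaces of states, observations and actions. For compact metric $Z$, the space $\mathcal P(Z)$ of Borel probability measures carries the Wasserstein distance
$$W_1(\mu,\nu)=\sup_{\operatorname{Lip}(\varphi)\le1}\int\varphi\,\mathrm d(\mu-\nu).$$
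It is compact, and $W_1$ metrizes weak convergence (Villani, 2009).

A **rule** is a Borel map $k\colon\mathcal Y\to\mathcal P(\mathcal U)$. Given a set $\mathcal K$ of admissible rules, a policy is a sequence $\pi\in\Pi:=\mathcal K^{\mathbb N}$. The $N$ agents start i.i.d. from $\mu_0$, and their MF is $\mu^N_t=\frac1N\sum_i\delta_{x^i_t}$. Given the current states, they independently draw
$$y^i_t\sim P^y(\cdot\mid x^i_t,\mu^N_t),\qquad u^i_t\sim\pi_t(\cdot\mid y^i_t),\qquad x^i_{t+1}\sim P(\cdot\mid x^i_t,u^i_t,\mu^N_t).\tag{1}$$
The objective is $J^N(\pi)=\mathbb E\sum_{t\ge0}\gamma^t r(\mu^N_t)$, with $\gamma\in(0,1)$.

**Assumption A.** The maps $P$, $P^y$ and $r$ are continuous.

**Assumption B.** One of the following holds.

- **(E)** $\mathcal K$ is nonempty, equicontinuous, and closed under uniform convergence.
- **(F)** $\mathcal K$ contains all rules, $\mathcal X$ is finite, and $P^y$ does not depend on the MF.

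CHFK assume that the model is Lipschitz, and that either (F) holds or $\mathcal K$ consists of all $L_\Pi$-Lipschitz rules. The latter set satisfies (E), because the Lipschitz inequality passes to limits. Both of their cases are therefore covered.

### 2.2 The limiting system

For a MF $\mu$, a rule $k$ and a joint law $h\in\mathcal P(\mathcal X\times\mathcal Y\times\mathcal U)$, define
$$H(\mu,k):=\mu(\mathrm dx)\,P^y(\mathrm dy\mid x,\mu)\,k(\mathrm du\mid y),$$
$$\hat T(\mu,h):=\int P(\cdot\mid x,u,\mu)\,h(\mathrm dx,\mathrm dy,\mathrm du),\qquad T(\mu,k):=\hat T(\mu,H(\mu,k)).$$
The **Dec-POMFC** system is the deterministic flow $\mu_{t+1}=T(\mu_t,\pi_t)$, with objective $J(\pi)=\sum_t\gamma^tr(\mu_t)$.

In case (F), we identify rules that agree $P^y(\cdot\mid x)$-almost everywhere for every $x$. This changes neither $H$ nor the law of (1). The following lemma is all the regularity we need.

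**Lemma 1.** *Under Assumptions A and B, $\mathcal K$ has a compact metrizable topology for which $H$ and $T$ are continuous on $\mathcal P(\mathcal X)\times\mathcal K$.*

**Approximation guarantees.** In particular, $\Pi$ is compact and metrizable in the product topology. Uniformity over policies thus reduces to the study of one convergent sequence of policies.

**Theorem 1.** *Under Assumptions A and B, for every equicontinuous family $\mathcal F$ of real functions on $\mathcal P(\mathcal X)$ and every $t$,*
$$\sup_{\pi\in\Pi}\sup_{f\in\mathcal F}\mathbb E\,|f(\mu^N_t)-f(\mu_t)|\to0\qquad(N\to\infty).$$

Appendix B also recovers the rate $\mathcal O(1/\sqrt N)$ that CHFK note for finite Lipschitz models.

### 2.3 The Dec-MFC MDP

The **Dec-MFC MDP** has states $\hat\mu_t\in\mathcal P(\mathcal X)$, with actions and transitions
$$h_t\in\mathcal H(\hat\mu_t):=\{H(\hat\mu_t,k):k\in\mathcal K\},\qquad\hat\mu_{t+1}=\hat T(\hat\mu_t,h_t).\tag{2}$$
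An upper-level policy $\hat\pi$ selects the $h_t$, possibly at random and depending on the history. Its objective is $\hat J(\hat\pi)=\mathbb E\sum_t\gamma^tr(\hat\mu_t)$. By Lemma 1, $\mathcal H(\mu)$ is a continuous image of a compact set, so its closedness needs no separate argument.

**Theorem 2.** *Under Assumptions A and B, the Bellman equation*
$$V(\mu)=\sup_{h\in\mathcal H(\mu)}\big\{r(\mu)+\gamma V(\hat T(\mu,h))\big\}\tag{3}$$
*has a unique bounded solution. It is continuous and equals the optimal value of the Dec-MFC MDP. There is a Borel map $\hat\pi$ such that $\hat\pi(\mu)$ attains the supremum for every $\mu$. This stationary deterministic policy is optimal from every initial state.*

CHFK assume in addition that $\mathcal U$ is finite and that $\mathcal Y$ lies in a Hilbert space. Neither is needed here.

**Decentralized execution.** Combining the two theorems gives the finite-agent guarantees in Corollaries 1 and 3 of CHFK.

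**Corollary 1.** *Under Assumptions A and B, let $(\hat\mu_t,h_t)_t$ be the trajectory from $\mu_0$ of an optimal deterministic upper-level policy. Choose $\pi^*_t\in\mathcal K$ with $H(\hat\mu_t,\pi^*_t)=h_t$. Then $\pi^*$ maximizes $J$. Moreover, there are $\varepsilon_N\to0$ such that every maximizer $\pi$ of $J$ satisfies $J^N(\pi)\ge\sup_{\Pi}J^N-\varepsilon_N$.*

## 3 Dec-POMFC Policy Gradients

Let rules $\Lambda(\xi)$ be indexed by a compact metric space $\Xi$ with a $\sigma$-finite base measure $\mathrm d\xi$. A stationary upper-level policy with Euclidean parameter $\theta$ is given by a positive probability density $\hat\pi^\theta(\xi\mid\mu)$, differentiable in $\theta$. We fix $\theta$ and write
$$S(\xi\mid\mu):=\nabla_\theta\log\hat\pi^\theta(\xi\mid\mu).$$

**Centralized training.** In the finite training system, one parameter $\tilde\xi_t\sim\hat\pi^\theta(\cdot\mid\tilde\mu^N_t)$ is drawn at each time, where $\tilde\mu^N_t$ is the empirical MF. All agents then follow (1) with the rule $\Lambda(\tilde\xi_t)$. In the limiting system, $\hat\xi_t\sim\hat\pi^\theta(\cdot\mid\hat\mu_t)$ and $\hat\mu_{t+1}=T(\hat\mu_t,\Lambda(\hat\xi_t))$, with $\hat\mu_0=\mu_0$.

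Let $\tilde Q^\theta(\mu,\xi)$ and $Q^\theta(\mu,\xi)$ be the expected discounted returns of the two systems, started from $\mu$ with first parameter $\xi$. For $N$ agents, starting from $\mu$ can mean that their empirical MF is $\mu$, or that they are drawn i.i.d. from $\mu$. We cover both conventions. Set
$$G^N:=\sum_{t\ge0}\gamma^t\,\mathbb E\big[\tilde Q^\theta(\tilde\mu^N_t,\tilde\xi_t)\,S(\tilde\xi_t\mid\tilde\mu^N_t)\big],\qquad G:=\sum_{t\ge0}\gamma^t\,\mathbb E\big[Q^\theta(\hat\mu_t,\hat\xi_t)\,S(\hat\xi_t\mid\hat\mu_t)\big].$$

These are the two quantities compared by CHFK, with the discounted occupation measures written out. They take the identity $G=\nabla_\theta\hat J(\hat\pi^\theta)$ from the PG theorem (Sutton et al., 1999). For completeness, Appendix E derives it as well.

**Assumption C.** The functions $\hat\pi^\theta$ and $S$ are jointly Borel and are continuous in $\mu$ for each $\xi$, and $S$ is bounded. The map $(\xi,y)\mapsto\Lambda(\xi)(\cdot\mid y)$ is Borel, and continuous in $y$.

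Both alternatives in Assumption 3 of CHFK imply the first sentence, since Lipschitz functions on compact spaces are bounded. Their rules are
$$\Lambda(\xi)(\cdot\mid y)=\frac{\sum_b\kappa(y_b,y)\lambda_b(\xi)}{\sum_b\kappa(y_b,y)},$$
with finitely many Lipschitz maps $\lambda_b\colon\Xi\to\mathcal P(\mathcal U)$ and a Gaussian kernel $\kappa$. These are jointly continuous for every bandwidth, because $\kappa$ is positive and continuous.

**Theorem 3.** *Under Assumptions A and C, $\|G^N-G\|\to0$ as $N\to\infty$.*

## 4 Comparison of Proofs

The only earlier proofs we know for this model are those of CHFK. The table lists what each route uses.

| Result | CHFK | This paper |
|---|---|---|
| Theorem 2, action sets | Almost-everywhere convergence of rules by contradiction, nested balls, signed test functions, Egorov's theorem, Kirszbraun extension | Arzelà–Ascoli |
| Theorem 2, optimality | Semicontinuity of $\mu\mapsto\mathcal H(\mu)$ and a cited existence theorem for MDPs | A contraction, a least maximizer and a telescoping sum |
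| Theorem 1 | A variance bound, a second metric, concave moduli of continuity, Lipschitz estimates for joint laws | The same variance bound and a convergent subsequence |
| Theorem 3 | Lipschitz bounds for kernels and transitions, a second propagation of chaos, convergence of $\tilde Q^\theta$, continuity of $Q^\theta$ | Theorem 1, Tonelli and Fatou |

Beyond elementary analysis and probability, we rely on the following textbook facts.

1. A closed equicontinuous set of maps between compact metric spaces is compact in the uniform metric (Arzelà–Ascoli).
2. Every nonempty compact metric space is a continuous image of the Cantor set (Kechris, 1995, Theorem 4.18).
3. For case (F) only: every probability measure on $\mathcal Y\times\mathcal U$ with first marginal $m$ equals $m\otimes k$ for an $m$-a.e. unique rule $k$, and $C(\mathcal Y)$ is dense in $L^1(m)$ (Kallenberg, 2021).

## 5 Conclusion and Discussion

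The three theorems of Dec-POMFC follow from one property: the MF transition is continuous on a compact space of MFs and rules. Compactness gives no convergence rate in general, and rates need quantitative assumptions such as those at the end of Appendix B. As in CHFK, optimality is relative to shared memoryless policies in $\Pi$, and there is no common noise in the model.

## A Compactness of Decision Rules

*Proof of Lemma 1.* Let $A,Z$ be compact metric spaces, let $g\in C(A\times Z)$, and let $a\mapsto\nu_a\in\mathcal P(Z)$ be continuous. Then
$$a\mapsto\int g(a,z)\,\nu_a(\mathrm dz)\quad\text{is continuous},\tag{4}$$
because $a_n\to a$ implies $g(a_n,\cdot)\to g(a,\cdot)$ uniformly. By (4), continuity of $H$ implies continuity of $T$. It therefore suffices to make $\mathcal K$ compact and $(\mu,k)\mapsto\int f\,\mathrm dH(\mu,k)$ continuous for each $f\in C(\mathcal X\times\mathcal Y\times\mathcal U)$.

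**Case (E).** By Arzelà–Ascoli, $\mathcal K$ is compact in the uniform metric. The evaluation $(k,y)\mapsto k(\cdot\mid y)$ is continuous. Now apply (4) to each of the three integrals in
$$\int f\,\mathrm dH(\mu,k)=\iiint f(x,y,u)\,k(\mathrm du\mid y)\,P^y(\mathrm dy\mid x,\mu)\,\mu(\mathrm dx).$$

**Case (F).** Put $m=|\mathcal X|^{-1}\sum_xP^y(\cdot\mid x)$, and let $q_x$ be the density of $P^y(\cdot\mid x)$ with respect to $m$. The map $k\mapsto m\otimes k$ identifies $\mathcal K$ with the measures in $\mathcal P(\mathcal Y\times\mathcal U)$ whose first marginal is $m$. This set is closed, hence compact, and we give $\mathcal K$ its topology. We have
$$\int f\,\mathrm dH(\mu,k)=\sum_x\mu(x)\int f(x,y,u)\,q_x(y)\,(m\otimes k)(\mathrm dy,\mathrm du).$$
Replacing each $q_x$ by a continuous $q'_x$ makes the right side continuous in $(\mu,k)$. It changes the value by at most $\|f\|_\infty\max_x\|q_x-q'_x\|_{L^1(m)}$, which can be made arbitrarily small. The left side is thus a uniform limit of continuous functions. ∎

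## B Propagation of Chaos

**Lemma 2.** *For each $N$, let $z^1,\dots,z^N\in\mathcal X$ be independent given some $\sigma$-field. Suppose that the average $\bar\nu^N$ of their conditional laws converges in probability to a deterministic $\nu$. Then so does their empirical measure $\nu^N$.*

*Proof.* For $\varphi\in C(\mathcal X)$, conditional independence gives
$$\mathbb E\Big(\int\varphi\,\mathrm d(\nu^N-\bar\nu^N)\Big)^2\le\frac{\|\varphi\|_\infty^2}{N}.\tag{5}$$
Hence $\int\varphi\,\mathrm d\nu^N\to\int\varphi\,\mathrm d\nu$ in probability. This suffices, since each basic weak neighborhood of $\nu$ involves only finitely many $\varphi$. ∎

*Proof of Theorem 1.* We first show that
$$\sup_{\pi\in\Pi}\mathbb E\,W_1(\mu^N_t,\mu_t)\to0.\tag{6}$$
Otherwise, along a subsequence of $N$, there are policies $\pi^N$ for which the expectation stays above a positive constant. By compactness we may assume $\pi^N\to\pi$. Write $\mu^\pi_j$ for the limiting flow of $\pi$, and run the $N$-agent system under $\pi^N$.

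We claim that $\mu^N_j\to\mu^\pi_j$ in probability for every $j$. For $j=0$ this is Lemma 2. Given the states at time $j$, the next states are independent, and their average conditional law is $T(\mu^N_j,\pi^N_j)$. By induction and Lemma 1, this converges in probability to $T(\mu^\pi_j,\pi_j)=\mu^\pi_{j+1}$. Lemma 2 completes the step.

Continuity of $T$ also gives $\mu^{\pi^N}_t\to\mu^\pi_t$. As $W_1$ is bounded, $\mathbb E\,W_1(\mu^N_t,\mu^{\pi^N}_t)\to0$. This contradiction proves (6).

Now fix $\varepsilon>0$. By equicontinuity and compactness, there is $\delta>0$ such that every $f\in\mathcal F$ varies by at most $\varepsilon$ over distances at most $\delta$. Cutting the line segment from $\mu$ to $\nu$ into $\lceil W_1(\mu,\nu)/\delta\rceil$ equal pieces gives
$$|f(\mu)-f(\nu)|\le\varepsilon\big(1+W_1(\mu,\nu)/\delta\big).$$
By (6), the upper limit of the supremum in the theorem is at most $\varepsilon$. ∎

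**The rate for finite states.** Let $\mathcal X$ be finite and adopt the Lipschitz assumptions of CHFK. The function $\int P(x'\mid x,u,\mu)\,k(\mathrm du\mid y)$ is Lipschitz in $\mu$, uniformly in $k$ and $y$. Either it is also uniformly Lipschitz in $y$, or $P^y$ does not depend on $\mu$. In both cases, integrating against $P^y$ and $\mu$ shows that $T(\cdot,k)$ is $L$-Lipschitz in the $\ell^1$ norm, with $L$ independent of $k$.

Let $e_t=\sup_\pi\mathbb E\|\mu^N_t-\mu_t\|_1$. Applying (5) to indicators gives
$$e_0\le|\mathcal X|/\sqrt N,\qquad e_{t+1}\le|\mathcal X|/\sqrt N+Le_t.$$
Theorem 1 therefore holds at rate $\mathcal O(1/\sqrt N)$ for equi-Lipschitz $\mathcal F$.

## C Dynamic Programming Principle

*Proof of Theorem 2.* **Bellman equation.** By the definition of $\mathcal H$, equation (3) says $V=\mathsf BV$, where
$$\mathsf Bv(\mu):=r(\mu)+\gamma\sup_{k\in\mathcal K}v(T(\mu,k)).$$
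As in Blackwell (1965), $\mathsf B$ is a $\gamma$-contraction on bounded functions, since $|\sup f-\sup g|\le\sup|f-g|$. If $v$ is continuous, then $v\circ T$ is uniformly continuous by Lemma 1. Hence $\mathsf Bv$ is continuous and the supremum is attained. The unique bounded fixed point $V=\lim_n\mathsf B^n0$ is therefore continuous.

**A Borel maximizer.** We use the classical device of selecting a least point. Take a continuous surjection $c$ from the Cantor set $C\subseteq[0,1]$ onto $\mathcal K$. The set
$$M:=\{(\mu,a)\in\mathcal P(\mathcal X)\times C:\ V(\mu)=r(\mu)+\gamma V(T(\mu,c(a)))\}$$
is compact and has a nonempty section over each $\mu$. Let $a^*(\mu)$ be the least point of that section. For each $b$, the set $\{\mu:a^*(\mu)\le b\}$ is the projection of the compact set $M\cap\{a\le b\}$, so it is closed. Thus $a^*$ is Borel. The map
$$\hat\pi(\mu):=H\big(\mu,c(a^*(\mu))\big)$$
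is then Borel and attains the supremum in (3).

**Optimality.** Along any trajectory of (2), equation (3) gives
$$r(\hat\mu_t)\le V(\hat\mu_t)-\gamma V(\hat\mu_{t+1}),$$
with equality when $h_t=\hat\pi(\hat\mu_t)$. Multiply by $\gamma^t$ and sum. Since $V$ is bounded, we get $\sum_t\gamma^tr(\hat\mu_t)\le V(\hat\mu_0)$, with equality under $\hat\pi$. The bound holds path by path, so it also covers randomized and history-dependent policies. ∎

## D Approximate Optimality in the Finite System

*Proof of Corollary 1.* Every $\pi\in\Pi$ generates a trajectory of (2) through $h_t=H(\mu_t,\pi_t)$. Hence $J(\pi)\le V(\mu_0)$. By induction, the flow of $\pi^*$ is $(\hat\mu_t)_t$, so $J(\pi^*)=V(\mu_0)$.

Theorem 1 with $\mathcal F=\{r\}$ and dominated convergence give
$$\varepsilon_N:=2\sup_{\Pi}|J^N-J|\le2\sum_t\gamma^t\sup_{\pi\in\Pi}\mathbb E|r(\mu^N_t)-r(\mu_t)|\to0.$$
For a maximizer $\pi$ of $J$ and any $\pi'\in\Pi$,
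$$J^N(\pi)\ge J(\pi)-\tfrac{\varepsilon_N}2\ge J(\pi')-\tfrac{\varepsilon_N}2\ge J^N(\pi')-\varepsilon_N.\qquad∎$$

## E Policy Gradient Approximation

*Proof of Theorem 3.* We argue one coordinate at a time, so take $S$ to be scalar and put $B=\|r\|_\infty\|S\|_\infty$. First let $\tilde Q^\theta(\mu,\xi)$ start from agents whose empirical MF is $\mu$. By symmetry, their labeling is irrelevant. The Markov property gives
$$G^N=\sum_{0\le t\le s}\gamma^s\,\mathbb E\big[r(\tilde\mu^N_s)S(\tilde\xi_t\mid\tilde\mu^N_t)\big],\qquad G=\sum_{0\le t\le s}\gamma^s\,\mathbb E\big[r(\hat\mu_s)S(\hat\xi_t\mid\hat\mu_t)\big].\tag{7}$$
The expectations are bounded by $B$, and $\sum_s(s+1)\gamma^s<\infty$. It suffices to prove convergence for fixed $t\le s$.

**Freezing the parameters.** For $\boldsymbol\nu=(\nu_0,\dots,\nu_s)\in\mathcal P(\mathcal X)^{s+1}$ and $\boldsymbol\xi=(\xi_0,\dots,\xi_s)\in\Xi^{s+1}$, put
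$$F_\pm(\boldsymbol\nu,\boldsymbol\xi):=B\pm r(\nu_s)S(\xi_t\mid\nu_t)\ge0,\qquad w(\boldsymbol\nu,\boldsymbol\xi):=\prod_{j=0}^s\hat\pi^\theta(\xi_j\mid\nu_j).$$
Let $\boldsymbol\mu^{N,\boldsymbol\xi}$ be the MF path of (1) up to time $s$ under the *fixed* rules $\Lambda(\xi_0),\dots,\Lambda(\xi_s)$. Let $\boldsymbol\mu^{\boldsymbol\xi}$ be the corresponding limiting flow.

The law of a training trajectory is a product of agent transition kernels and the factors $\hat\pi^\theta(\xi_j\mid\tilde\mu^N_j)\,\mathrm d\xi_j$. By Tonelli's theorem we can move the $\mathrm d\xi_j$ integrals outside. The densities multiply to $w$, and the remaining kernels are those of the system with fixed rules. The same applies to the limiting system, so
$$\mathbb E\,F_\pm(\tilde{\boldsymbol\mu}^N,\tilde{\boldsymbol\xi})=\int\mathbb E\big[(wF_\pm)(\boldsymbol\mu^{N,\boldsymbol\xi},\boldsymbol\xi)\big]\,\mathrm d\boldsymbol\xi,\qquad\mathbb E\,F_\pm(\hat{\boldsymbol\mu},\hat{\boldsymbol\xi})=\int(wF_\pm)(\boldsymbol\mu^{\boldsymbol\xi},\boldsymbol\xi)\,\mathrm d\boldsymbol\xi.\tag{8}$$

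**Passing to the limit.** Fix $\boldsymbol\xi$. The finite set $\{\Lambda(\xi_0),\dots,\Lambda(\xi_s)\}$ satisfies (E), so (6) gives $\boldsymbol\mu^{N,\boldsymbol\xi}\to\boldsymbol\mu^{\boldsymbol\xi}$ in probability. The function $(wF_\pm)(\cdot,\boldsymbol\xi)$ is continuous on a compact space. Hence the first integrand in (8) converges pointwise to the second. By Fatou's lemma,
$$\liminf_N\mathbb E\,F_\pm(\tilde{\boldsymbol\mu}^N,\tilde{\boldsymbol\xi})\ge\mathbb E\,F_\pm(\hat{\boldsymbol\mu},\hat{\boldsymbol\xi}).$$
The plus sign bounds the lower limit of the $(t,s)$ term in (7), and the minus sign bounds its upper limit. The term therefore converges.

**The i.i.d. convention.** Now let $\tilde Q^\theta(\mu,\xi)$ start from i.i.d. draws from $\mu$. The $(t,s)$ term of $G^N$ then refers to a system with one extra step. Just after $\tilde\xi_t$ is drawn, the states are replaced by $N$ independent draws from $\tilde\mu^N_t$. For $s=t$, the reward is evaluated at the resampled MF.

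Append this MF to the path, and append a second copy of the time-$t$ MF to the limiting path. Then (8) holds as before. For fixed $\boldsymbol\xi$, Lemma 2 shows that the resampled MF also tends to $\mu^{\boldsymbol\xi}_t$ in probability, and the induction in Appendix B continues from it. The rest of the proof is unchanged. ∎

**The policy gradient identity.** Let $S$ be vector-valued again, and suppose that $\|S\|\le b$ for all parameters in a ball of radius $\eta$ around $\theta$. As in (8),
$$\hat J(\hat\pi^\theta)=\sum_s\gamma^s\int r(\mu^{\boldsymbol\xi}_s)\,w_\theta(\boldsymbol\mu^{\boldsymbol\xi},\boldsymbol\xi)\,\mathrm d\boldsymbol\xi,$$
where only $w_\theta$ depends on $\theta$. For $\theta'$ in the ball,
$$\|\nabla w_{\theta'}\|\le(s+1)b\,w_{\theta'}\le(s+1)b\,e^{(s+1)b\eta}\,w_\theta.$$
The second bound permits differentiation under each integral. The first bounds the resulting gradient by $(s+1)b\|r\|_\infty$ throughout the ball, which permits termwise differentiation of the series. The result is the series for $G$ in (7). Hence $G=\nabla_\theta\hat J(\hat\pi^\theta)$.

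Assumption 3 of CHFK, with constants independent of $\theta$, supplies such a $b$. Its second alternative states the bound directly. In its first alternative, $S$ is Lipschitz in $\xi$ with some constant $L$. By the mean value theorem, $\log(\hat\pi^{\theta'}/\hat\pi^{\theta})$ then oscillates over $\xi$ by at most $L\operatorname{diam}(\Xi)\|\theta'-\theta\|$. This function is neither everywhere positive nor everywhere negative, since both densities integrate to one. Its absolute value therefore obeys the same bound, which gives $\|S\|\le L\operatorname{diam}(\Xi)$.
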